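# SOME LIMITS TO THE OPTIMALITY OF SAMPLES OF FIXED SIZE

Claude

*Autonomous unpublished manuscript*

## 1. Summary and introduction

In 1951 Hodges and Lehmann [1] deduced from the Cramér-Rao inequality that the mean of $n$ normal observations is admissible and minimax, even against bounded sequential procedures whose expected sample size is at most $n$. In 1956 Stein [2] showed that the sample mean is inadmissible in $p\ge3$ dimensions. Admissible minimax replacements have since been found [3], [4], [5], but their admissibility was proved only against estimates using the same $n$ observations.

The argument of [1] requires an estimate which attains the Cramér-Rao bound, and hence a linear one. It leaves open whether a nonlinear estimate can withstand sequential competition, and whether for $p\ge3$ any procedure of fixed sample size is both admissible and minimax. We study these questions for a normal mean with identity covariance and squared error loss. Our estimates have the form $n^{-1/2}\delta(\sqrt n\,\bar X)$, with $\delta$ independent of $n$.

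In section 2 we show that an estimate of bounded risk can be sequentially admissible for infinitely many $n$ only if *every complex zero of its marginal density has order at least four*. Consequently Stein's harmonic prior estimate and Strawderman's proper Bayes estimates are, for all large $n$, strictly dominated by procedures taking $n-1$, $n$ or $n+1$ observations, and at most $n$ on the average.

In section 3 we show that four is the right number. An admissible estimate of bounded risk which satisfies this condition becomes sequentially admissible for every $n$ once its correction to $\bar X$ is sufficiently dilated. Thus for every $p\ge3$ there is a minimax procedure of fixed sample size which no sequential procedure, bounded or not, can improve.

In section 4 we find what this property costs. For a spherically symmetric estimate which is sequentially admissible for infinitely many $n$, the smallest possible maximum excess of risk over the James-Stein estimate [6] is of exact order $p^{1/3}$ as $p\to\infty$, in units in which $\bar X$ has risk $p$. Under ordinary admissibility the corresponding excess is zero [7]. Without spherical symmetry it can be kept bounded.

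The closest earlier work appears to be that of Natarajan and Strawderman [8], whose two-stage procedures improve on the sample mean in both risk and sample size; see also [9]. The estimate improved there is already inadmissible for fixed $n$. Brown, Cohen and Strawderman [10] treated the analogous question for tests. An integrality phenomenon for ordinary admissibility, under a misspecified variance, was found by Maruyama and Iwasaki [11]. Our proofs use Brown's theory [4] and Blyth's method [12].

## 2. Estimates which sequential sampling improves

Let $X_1,X_2,\dots$ be independent $N_p(\mu,I)$. Put $\theta=\sqrt n\,\mu$ and $S_t=n^{-1/2}(X_1+\dots+X_{nt})$ for $t=1/n,2/n,\dots$, so that $S_t$ is $N_p(t\theta,tI)$. A procedure consists of a possibly randomized stopping time $N\ge1$ and an estimate $d$. Its risk is $E_\theta|d-\theta|^2$. Writing $\tau=N/n$, we allow all procedures for which

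$$E_\theta\tau\le1\quad\text{for all }\theta\in\mathbb R^p.\tag{2.1}$$

The minimax risk is $p$, since under the prior $N_p(0,sI)$ the average risk is at least $E[p/(\tau+1/s)]\ge p/(1+1/s)$.

We call $\delta$ *admissible* if $\delta(S_1)$ is admissible among estimates based on $S_1$, and *$n$-admissible* if it is admissible among all procedures satisfying (2.1). Its risk is $R(\theta,\delta)$. Functions equal almost everywhere are identified.

Call a positive function $m$ *recurrent* if $\int|\nabla\chi|^2m\,dx$ has infimum zero over Lipschitz functions $0\le\chi\le1$ of compact support which equal 1 on the unit ball. This holds when $m=O(|x|^{2-p})$. Let $\phi_t$ be the $N_p(0,tI)$ density. Brown [4] proved that an admissible $\delta$ is the posterior mean for a possibly infinite prior $\pi$ whose *marginal density* $m=\pi*\phi_1$ is finite and recurrent. Thus

$$\delta(x)=x+b(x),\qquad b=\nabla\log m.$$

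He also proved that such a posterior mean is admissible if $m$ is recurrent and $b$ is bounded.

If the risk is bounded, then $|b|\le B$ for some $B$. Indeed, $\delta$ is the gradient of a convex function, so $b(x)\cdot(y-x)\le(\delta(y)-x)\cdot(y-x)$. Integrating over a half of the unit ball about $x$ bounds $|b(x)|$ by a multiple of $R(x,\delta)^{1/2}$.

The function $m$ extends to an entire function on $\mathbb C^p$, with

$$|m(x+iy)|\le m(x)e^{|y|^2/2}.\tag{2.2}$$

A zero has order at least four if all derivatives of order at most three vanish there.

Let $E_{x,t}$ denote posterior expectation given $S_t=x$, and put

$$M(x,t)=\int e^{\theta\cdot x-t|\theta|^2/2}d\pi(\theta),\qquad \delta_t=\nabla\log M,\quad V=\nabla^2\log M,\quad T=\nabla^3\log M.$$

Then $\delta_t$ and $V$ are the posterior mean and covariance, and $M(\cdot,1)=m/\phi_1$. With $\mathcal L=\partial_t+\frac12\Delta$ we have $\mathcal LM=0$, and differentiation gives $(\mathcal L+\delta_t\cdot\nabla)V=-V^2$. Hence, with $|T|^2=\sum T_{ijk}^2$,

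$$\mathcal L(M\operatorname{tr}V)=-M\operatorname{tr}V^2,\qquad \mathcal L(M\operatorname{tr}V^2)=M(|T|^2-2\operatorname{tr}V^3).\tag{2.3}$$

These identities are familiar from stochastic localization [13]. Below, $c$ and $C$ denote positive constants whose values may change.

**THEOREM 1.** *If $\delta$ has bounded risk and is $n$-admissible for infinitely many $n$, then*

(a) $|T(x,1)|^2\le2\operatorname{tr}V(x,1)^3$ *for every $x$;*

(b) *every zero of $m$ in $\mathbb C^p$ has order at least four.*

*If an admissible $\delta$ of bounded risk violates either condition, then for every large $n$ some procedure satisfying (2.1), with $|N-n|\le1$, has smaller risk at every $\theta$.*

In the proof and its two lemmas, $\delta$ is admissible and has bounded risk. Since $m(x)\le m(0)e^{B|x|}$, we have $\int e^{-A|\theta|}d\pi<\infty$ for $A>B$. Also

$$E_{y,1}e^{u\cdot(\theta-y)}=e^{|u|^2/2}m(y+u)/m(y)\le e^{|u|^2/2+B|u|},$$

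so that $E_{y,1}e^{|\theta-y|^2/3}\le C$. The posterior at $(ty,t)$ is that at $(y,1)$ reweighted by $e^{(1-t)|\theta-y|^2/2}$. Therefore, for $|t-1|\le\frac12$ and each $j$,

$$E_{x,t}|\theta-x/t|^j\le C_j,\qquad M(x,t)\le Ce^{|x|^2/(2t)+2B|x|}.\tag{2.4}$$

**LEMMA 1.** *Suppose a procedure has risk $R(\theta,\delta)+D(\theta)$, where $D$ is continuous, $D=O(e^{-c|\theta|^2})$, and $\int D\,d\pi<0$. Then a mixture of this procedure with an estimate based on $S_1$ has smaller risk than $\delta$ everywhere.*

**PROOF.** For a smooth vector field $g$, bounded together with its derivatives, integration by parts gives

$$R(\theta,\delta+\epsilon g)-R(\theta,\delta)=\epsilon Lg(\theta)+\epsilon^2E_\theta|g|^2,\qquad Lg=2E_\theta[\operatorname{div}g+b\cdot g].$$

Let $\langle x\rangle=(1+|x|^2)^{1/2}$, $\omega=e^{-(B+2)\langle x\rangle}$ and $g_0=x\omega/\langle x\rangle$. Outside some ball $K$ we have $\operatorname{div}g_0+b\cdot g_0\le-\omega$. Hence $Lg_0\le-c\omega+D_0$, where $D_0=CP_\theta(S_1\in K)$. Choose $\alpha>0$ so that $\int(D+\alpha D_0)d\pi=0$.

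Consider the space of continuous $F$ with $F/\omega\to0$ at infinity, normed by $\sup|F|/\omega$. Its bounded functionals are signed measures $\sigma$ with $\int\omega\,d|\sigma|<\infty$. If $\sigma$ annihilates $Lg$ for every smooth $g$ of compact support, then $m_\sigma=\sigma*\phi_1$ satisfies $\nabla m_\sigma=bm_\sigma$. So $m_\sigma$ is a multiple of $m$, and $\sigma$ is a multiple of $\pi$.

By the Hahn-Banach theorem there is therefore a smooth $g_1$ of compact support with $|D+\alpha D_0+Lg_1|\le\alpha c\omega/2$. For $g=\alpha g_0+g_1$ we obtain

$$D+Lg\le-\alpha c\omega/2,\qquad E_\theta|g|^2\le C\omega(\theta).$$

Use the given procedure with probability $\epsilon/(1+\epsilon)$, and $\delta+\epsilon g$ otherwise. The risk changes by $\epsilon(D+Lg+\epsilon E_\theta|g|^2)/(1+\epsilon)$, which is everywhere negative for small $\epsilon$.

**LEMMA 2.** *If $M\operatorname{tr}V^2$ at $t=1$ extends to an entire function, then (b) holds.*

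**PROOF.** Suppose (b) fails. The union $Z$ of the irreducible components of $\{m=0\}$ of multiplicity at most three is then a nonempty closed hypersurface. Near each point of a dense subset of $Z$ we may write $M=f^k$, with $k\le3$ and $\nabla f\ne0$. Using the bilinear dot product,

$$M\operatorname{tr}V^2=k^2f^{k-4}\{(\nabla f\cdot\nabla f)^2+O(f)\}.$$

It follows, by continuity, that at every regular point of $Z$ the tangent hyperplane $\{\zeta:\nu\cdot\zeta=0\}$ satisfies

$$\nu\cdot\nu=0.\tag{2.5}$$

For $p=1$ this is already a contradiction, so let $p\ge2$.

By (2.4), $|M(x+iy,1)|/M(x,1)\ge1-C|y|$. Thus $|y|\ge c$ on $Z$. Let $z_*=x_*+iy_*$ minimize $\epsilon|x|^2+|y|^2$ on $Z$. Since $\epsilon|x_*|=O(\sqrt\epsilon)$, the vector $\nu=\epsilon x_*-iy_*$ has $\operatorname{Re}(\nu\cdot\nu)<0$ for small $\epsilon$. Minimality gives

$$\operatorname{Re}(\nu\cdot\zeta)\ge-|\zeta|^2\quad\text{when }z_*+\zeta\in Z.$$

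We contradict (2.5) by showing that $\nu\cdot\zeta=0$ is a limit of tangent hyperplanes at regular points.

Let $F(\zeta)$ define $Z-z_*$ near 0, without repeated factors, and let $F_j$ be its lowest homogeneous part. By Hurwitz's theorem, applied to $r^{-j}F(r\zeta)$, every zero of $F_j$ has $\operatorname{Re}(\nu\cdot\zeta)\ge0$. These zeros form a complex cone, so $F_j$ is a multiple of $(\nu\cdot\zeta)^j$.

Take linear coordinates $(\zeta',\zeta_p)$ with $\zeta_p=\nu\cdot\zeta$. By Weierstrass preparation, $Z$ is given locally by the roots of a polynomial in $\zeta_p$. These roots are $o(|\zeta'|)$, and the discriminant is not identically zero. Choose a vector $e\neq0$ at which the lowest homogeneous part of the discriminant does not vanish. For small $r$ the roots are then distinct and holomorphic on $|\zeta'-re|<cr$. By Cauchy's estimate their gradients at $re$ tend to zero with $r$, as required.

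**PROOF OF THEOREM 1.** Put $h=1/n\le\frac12$. On observing $S_{1-h}=x$, stop with probability $\alpha_-(x)$, take two more observations with probability $\alpha_+(x)$, and otherwise take one. Report the posterior mean. We take $\alpha_\pm$ of compact support, so that by (2.4) the risk difference $D$ is continuous and $O(e^{-c|\theta|^2})$. We have

$$E_\theta N-n=E_\theta(\alpha_+-\alpha_-)(S_{1-h}).$$

Let $H=M\operatorname{tr}V^2$, and let $W$ be standard Brownian motion. By (2.3) and Itô's formula, whose use is justified by (2.4),

$$\int D\,d\pi=\int(\alpha_-G_--\alpha_+G_+)\phi_{1-h}\,dx,\tag{2.6}$$

where $G_-(x)$ and $G_+(x)$ are the integrals of $EH(x+W_s,1-h+s)$ over $0<s<h$ and $h<s<2h$ respectively. As $h\to0$, uniformly on compact sets,

$$G_\pm/h\to H(x,1),\qquad (G_+-G_-)/h^2\to\mathcal LH(x,1).$$

If (a) fails, then $\mathcal LH(x,1)>0$ on some closed ball. Take $\alpha_\pm=\frac12$ on this ball and zero elsewhere. Then $E_\theta N=n$, (2.6) is negative for large $n$, and lemma 1 applies.

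Suppose (b) fails. We use the Bernstein-Widder theorem in its multivariate form [14]: a continuous $H$ on $\mathbb R^p$, such that $\int(f*f)H\ge0$ for all real continuous $f$ of compact support, is the Laplace transform of a positive measure. Such a function is entire. By lemma 2 there is thus an $f$ with $\int(f*f)H(x,1)dx<0$.

Let $\alpha_-$ and $\alpha_+$ be the positive and negative parts of $c(f*f)/\phi_{1-h}$, with $c$ small and independent of $h$. Then

$$E_\theta N-n=-ce^{-(1-h)|\theta|^2/2}\Big(\int f(x)e^{\theta\cdot x}dx\Big)^2\le0.$$

Further, (2.6) divided by $h$ tends to $c\int(f*f)H(x,1)dx<0$, and lemma 1 again applies.

**Remark.** The proof gives no explicit value of $n$. Once an improvement is found for one $n$, grouping the observations gives the same proportional reduction of risk for all its multiples.

*Problem 1.* Let $p\ge3$, let $k$ be a positive integer, and suppose $0<\gamma\le1$ and $p-2\le2ka\le2(p-2)$. With $w=|x|^2/2$ and $\ell=\gamma/k$, put

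$$m(x)=\Psi(w)^k,\qquad \Psi(w)=\int_0^\ell\kappa^{a-1}e^{-\kappa w}d\kappa.\tag{2.7}$$

This is a mixture of centered normal densities with variances exceeding 1, and hence a marginal density. Its estimate is $\delta=(1-\psi(w)/|x|^2)x$, where $\psi=-2kw\Psi'/\Psi$. The case $k=\gamma=1$ includes Stein's harmonic prior estimate ($2a=p-2$) and Strawderman's estimates ($2a>p$).

Now $\psi/(2k)$ is the mean of a gamma variable conditioned to be less than $\ell w$, so $\psi$ increases from 0 to $2ka$. Stein's formula [5],

$$R(\theta,\delta)=p+E_\theta\Big[\frac{\psi(\psi-2(p-2))}{|S_1|^2}-2\psi'\Big],\tag{2.8}$$

shows that $\delta$ is minimax. It is admissible, since $b$ is bounded and $m=O(|x|^{2-p})$.

Integration by parts gives

$$w\Psi'=-a\Psi+\ell^ae^{-\ell w},\tag{2.9}$$

so the zeros of $\Psi$ are simple. Zeros exist, because $\Psi$ is of exponential type and is not an exponential. As $\Psi(0)\ne0$, the zeros of $m$ have order exactly $k$. Hence *for $k=1,2,3$ these admissible minimax estimates are strictly dominated for all large $n$.*

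## 3. Estimates which sequential sampling cannot improve

We first give a substitute for the Cramér-Rao bound which a nonlinear estimate can attain. For bounded functions $\lambda$ and $v$, put

$$q(x,t)=\operatorname{tr}V(x,t)+E_{x,t}[(t-1)\lambda(\theta)-v(\theta)].$$

Here $\lambda$ serves as a Lagrange multiplier for (2.1).

**LEMMA 3.** *Let $\pi$ have a positive recurrent density whose logarithm is Lipschitz. Suppose that $\lambda\ge0$, that $q(x,1)\equiv0$, and that for some $\eta>0$*

$$q(x,t)\ge\eta\frac{(t-1)^2}{1+|t-1|}\quad\text{for all }x\text{ and all }t>0.\tag{3.1}$$

*Then $\delta=\delta_1$ is $n$-admissible for every $n$.*

**PROOF.** Fix $n$, on which constants may depend. Suppose $(\tau,d)$ satisfies (2.1) and has risk nowhere greater than that of $\delta$. The Lipschitz condition bounds $|\delta_t(x)-x/t|$ and $\operatorname{tr}V$ for $t\ge1/n$. Put $Z_t=S_t/t-\theta$. For each $A>0$, uniformly in $\theta$,

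$$E_\theta[(1+\tau)e^{A|Z_\tau|}]\le2e^A+\sum_t(1+t)E[e^{A|Z_t|};\,|Z_t|>1]<\infty.\tag{3.2}$$

Let $e=d-\delta_\tau(S_\tau)$ and $Y=|e|^2+(1+\tau)1_{\tau\ne1}$. Then $y(\theta)=E_\theta Y$ is bounded. Define

$$\xi_t=|\delta_t(S_t)-\theta|^2+(t-1)\lambda(\theta)-v(\theta),$$

$$\zeta=2e\cdot(\delta_\tau(S_\tau)-\theta)+1_{\tau\ne1}(\xi_\tau-q(S_\tau,\tau)),\qquad \zeta'=1_{\tau\ne1}\xi_1.$$

The variables $\zeta$ and $\zeta'$ have posterior mean zero at times $\tau$ and 1 respectively. Moreover

$$|d-\theta|^2-|\delta(S_1)-\theta|^2+(\tau-1)\lambda=|e|^2+q(S_\tau,\tau)+\zeta-\zeta'.$$

The left side has nonpositive expectation. Since $|\tau-1|\ge1/n$ when $\tau\ne1$, (3.1) gives

$$cy(\theta)\le E_\theta\zeta'-E_\theta\zeta.\tag{3.3}$$

By recurrence choose a cutoff $\chi_0$ with $\int|\nabla\chi_0|^2d\pi\le\epsilon$, and let $\chi$ be its average over balls of radius $\frac12$. Take $A$ greater than the Lipschitz constant of $\log\pi$, and set

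$$G(\theta)=\int|\nabla\chi_0(u)|^2e^{-A|u-\theta|}du.$$

Then $\int G\,d\pi\le C\epsilon$ and $|\nabla\chi(\theta+z)|^2\le CG(\theta)e^{A|z|}$. Consequently

$$|\chi^2(\theta+z)-\chi^2(\theta)|\le C(\chi G^{1/2}+G)(\theta)\,e^{2A|z|}.$$

We also have $|\zeta|\le CY^{1/2}(1+\tau)^{1/2}(1+|Z_\tau|^2)$. These bounds make $\chi^2(\theta+Z_\tau)\zeta$ jointly integrable. Its integral is zero, because $\theta+Z_\tau=S_\tau/\tau$ is observed.

Writing $I=\int\chi^2y\,d\pi$, we find from (3.2) and the Schwarz inequality that

$$\Big|\int\chi^2E_\theta\zeta\,d\pi\Big|\le C\int(\chi G^{1/2}+G)y^{1/2}d\pi\le C(\sqrt{\epsilon I}+\epsilon).$$

The same argument at time 1 applies to $\zeta'$. By (3.3), $I\le C\epsilon$. Letting $\epsilon\to0$, we get $y=0$ almost everywhere on $|\theta|\le\frac12$.

Thus $\tau=1$ and $d=\delta(S_1)$ almost surely for some $\theta$. This event depends only on the first $n$ observations and the randomization, so it has probability one for every $\theta$. The lemma follows.

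In the applications we shall choose $v$ and $\lambda$ so that

$$E_{x,1}v=\operatorname{tr}V(x,1),\qquad E_{x,1}\lambda=\operatorname{tr}V(x,1)^2.\tag{3.4}$$

Then $Mq$ and, by (2.3), $\mathcal L(Mq)$ vanish identically at $t=1$. Hence

$$q(x,1)=\partial_tq(x,1)=0.\tag{3.5}$$

**THEOREM 2.** *Let $\delta=x+b(x)$ be admissible with bounded risk, and put $\delta^\epsilon(x)=x+\epsilon b(\epsilon x)$ for $\epsilon>0$. If every zero of $m$ has order at least four, then for all sufficiently small $\epsilon$ the estimate $\delta^\epsilon$ is $n$-admissible for every $n$. Otherwise no $\delta^\epsilon$ is $n$-admissible for infinitely many $n$.*

**PROOF.** The last assertion follows from theorem 1, since $\delta^\epsilon-x$ is the logarithmic gradient of $m(\epsilon x)$.

For the first we use Ahlfors's lemma [15]: if $\Lambda\ge0$ is continuous on the unit disc, and is smooth with $\Delta\log\Lambda\ge4\Lambda^2$ wherever it is positive, then $\Lambda(0)\le1$. Let $f\not\equiv0$ be holomorphic on the disc, with $|f|<1$ and all zeros of order at least four. The function

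$$\Lambda=\frac{|f'|}{4|f|^{3/4}(1-|f|^{1/2})}$$

extends continuously over the zeros. Where positive, it is locally $|h'|/(1-|h|^2)$ for a holomorphic fourth root $h$ of $f$. The lemma therefore gives $|f'(0)|\le4|f(0)|^{3/4}$.

Fix $z$, and let $K$ be the supremum of $|m|$ on the ball of radius 2 about $z$. Applying the last inequality on complex lines, we find $|\nabla m|\le4K^{1/4}|m|^{3/4}$ on the ball of radius 1. Thus $(|m|/K)^{1/4}$ has Lipschitz constant 1 there. If $m(z)\ne0$, it follows that $|m|\le16|m(z)|$ within distance $(|m(z)|/K)^{1/4}$ of $z$. Cauchy's estimates now yield

$$|\nabla^2\log m(z)|\le C(K/|m(z)|)^{1/2}.$$

The functions

$$F_1=m\,\Delta\log m,\qquad F_2=m\operatorname{tr}(\nabla^2\log m)^2$$

are therefore locally bounded, and extend to entire functions. By (2.2) they are bounded at $x+iy$ by $Cm(x)e^{|y|^2}$, as are $m$ and its first two derivatives.

For any such function $F$, let $P_sF(x)=EF(x+\sqrt s\,Z)$, with $Z$ standard normal. For complex $|s|\le\frac18$ this is holomorphic in $s$ and bounded by $Cm(x)$. By analytic continuation, $P_rP_s=P_{r+s}$ for $r\ge0$ and small negative $s$. By Schwarz's lemma, $|P_sm-m|\le m/2$ on some disc $|s|\le s_0$. On this disc the functions

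$$h_0(u,s)=\Delta\log P_sm(u),\qquad h_j(u,s)=\frac{P_sF_j(u)}{P_sm(u)}\quad(j=1,2)$$

are holomorphic in $s$ and bounded uniformly in $u\in\mathbb R^p$.

For small $\epsilon$ take the prior density $\pi_\epsilon(\theta)=(P_{-\epsilon^2}m)(\epsilon\theta)$. Its marginal is $m(\epsilon x)$, so its posterior mean is $\delta^\epsilon$. It is positive and recurrent, with $|\nabla\log\pi_\epsilon|\le C\epsilon$ and $|\Delta\log\pi_\epsilon|\le C\epsilon^2$. Evaluating $h_1,h_2$ at $(\epsilon\theta,-\epsilon^2)$, put

$$v=p+\epsilon^2h_1,\qquad \lambda=p+2\epsilon^2h_1+\epsilon^4h_2.$$

Then $\lambda\ge0$ for small $\epsilon$. The semigroup identity gives (3.4), and also

$$q=\frac{p(t-1)^2}{t}+\epsilon^2\{t^{-2}h_0+(t-1)(2h_1+\epsilon^2h_2)-h_1\},$$

where the arguments are now $u=\epsilon x/t$ and $s=\epsilon^2(1/t-1)$.

For fixed $u$, the expression in braces is holomorphic and uniformly bounded on $|t-1|\le\frac12$. By (3.5) it has a double zero at $t=1$, so it is at most $C|t-1|^2$ in modulus. This proves (3.1) for $|t-1|\le\frac12$ and small $\epsilon$.

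For the remaining $t$, the Cramér-Rao inequality for translates of the posterior gives $\operatorname{tr}V\ge p/t'$, where $t'=t+C\epsilon^2$. Hence

$$q\ge p(t'-1)^2/t'-C\epsilon^2(1+t).$$

This proves (3.1) for $|t-1|\ge\frac12$ and small $\epsilon$, and lemma 3 completes the proof.

**COROLLARY 1.** *For $p\ge3$, $k\ge4$ and sufficiently small $\gamma$, the minimax estimates of problem 1 are $n$-admissible for every $n$.*

**PROOF.** Replacing $\gamma$ by $\epsilon^2\gamma$ replaces $\delta$ by $\delta^\epsilon$.

## 4. Comparison with the James-Stein estimate

In this section all constants are independent of $p$. Let $\delta_{JS}=(1-(p-2)/|x|^2)x$, and put

$$\rho(\delta)=\sup_\theta\,[R(\theta,\delta)-R(\theta,\delta_{JS})].$$

We call $\delta$ spherically symmetric if $\delta(x)=f(|x|)x/|x|$.

**THEOREM 3.** *There are constants $c,C>0$ such that, for all $p\ge3$:*

(a) *every spherically symmetric $\delta$ which is $n$-admissible for infinitely many $n$ has $\rho(\delta)\ge cp^{1/3}-2$;*

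(b) *some spherically symmetric minimax $\delta$ is $n$-admissible for every $n$ and has $\rho(\delta)\le Cp^{1/3}$;*

(c) *some minimax $\delta$ is $n$-admissible for every $n$ and has $\rho(\delta)\le C$.*

**PROOF OF (a).** We may suppose $\rho<\infty$, so that theorem 1 applies. The function $f$ is then smooth, nonnegative and nondecreasing. Put $r=|x|$ and $\beta=f(r)/r$. The matrix $V$ has the eigenvalue $f'$ once and $\beta$ with multiplicity $p-1$. At $x=(r,0,\dots,0)$ we have $T_{1ii}=(f'-\beta)/r$ for $i\ge2$. Theorem 1(a) gives the differential inequality

$$3(p-1)(f'-\beta)^2/r^2\le2(p-1)\beta^3+2f'^3.\tag{4.1}$$

We shall apply it at a point where $f'=1$.

Under the prior $N_p(0,(\sigma^2-1)I)$, the average risk of $\delta_{JS}$ exceeds the Bayes risk by $2/\sigma^2$. Hence, when $r$ is the length of an $N_p(0,\sigma^2I)$ vector,

$$E[f(r)-(1-\sigma^{-2})r]^2\le\rho+2/\sigma^2.$$

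In particular $\rho\ge0$. Also $E(r-\sigma\sqrt p)^2\le2\sigma^2$. Put $D=20\sqrt{\rho+2}$. By Chebyshev's inequality, for each $\sigma\ge1$ some $r$ satisfies

$$|r-\sigma\sqrt p|\le2\sigma,\qquad |f(r)-(1-\sigma^{-2})r|\le D/10.$$

We may assume that $D/\sqrt p$ is less than a small absolute constant, since otherwise (a) holds. Taking $\sigma=1$ and $\sigma=1+D/\sqrt p$, we obtain points $r_1<r_2$ with

$$|r_1-\sqrt p|\le2,\qquad f(r_1)\le0.1D,$$

$$|r_2-\sqrt p-D|\le3,\qquad 1.8D\le f(r_2)\le2.2D.$$

The mean slope of $f$ is less than 1 on $[r_1/2,r_1]$ and greater than 1 on $[r_1,r_2]$. So $f'=1$ somewhere in $[r_1/2,r_2]$. At that point $\beta\le5D/\sqrt p$, and the left side of (4.1) is at least $5/2$. Therefore $p\beta^3\ge1/4$, and $D\ge cp^{1/6}$. This proves (a).

For the upper bounds we need an estimate of $q$ which is uniform in the dimension.

**LEMMA 4.** *In problem 1 let $k=4$, $p\ge18$ and $\frac12\le\gamma<1$. The prior has a density of order $|\theta|^{-8a}$ at infinity, with Lipschitz logarithm. There are bounded $\lambda,v$ satisfying (3.4) such that, for an absolute constant $C_0$,*

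$$\lambda\ge p(1-\gamma)^2-C_0,\qquad q(x,1+u)\ge[p(1-\gamma)^3-C_0]\frac{u^2}{1+|u|}\quad(u>-1).$$

**PROOF.** Let $\Pi$ be the image of the measure $\prod_1^4\kappa_i^{a-1}d\kappa_i$ on $(0,\ell)^4$ under $\beta=1-\sum\kappa_i$. Thus $1-\gamma<\beta<1$. The prior is the mixture of $N_p(0,\beta(1-\beta)^{-1}I)$ with respect to $(1-\beta)^{-p/2}d\Pi$. Indeed, for this mixture,

$$M(x,1+u)=\int(1+u\beta)^{-p/2}e^{w\beta_u}d\Pi(\beta),\qquad \beta_u=\frac{\beta}{1+u\beta},\tag{4.2}$$

which equals $e^w\Psi^4$ at $u=0$. Near $\beta=1$ the density of $\Pi$ is a multiple of $(1-\beta)^{4a-1}$. Hence $\pi$ is smooth and of order $|\theta|^{-8a}$, with gradient $O(|\theta|^{-8a-1})$. This proves the first assertion.

*Choice of $\lambda$ and $v$.* At $t=1$ the $\kappa_i$ are independent under the posterior, with density proportional to $\kappa^{a-1}e^{-w\kappa}$. Denote expectation under this law by $E_w$, and the variance of $\beta$ by $\Sigma=4\operatorname{Var}_w\kappa$. Then $V=(E_w\beta)I+\Sigma xx^{\mathsf T}$, so that

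$$\begin{aligned}\operatorname{tr}V&=pE_w\beta+2w\Sigma,\\ \operatorname{tr}V^2&=pE_w\beta^2-p\Sigma+4w\Sigma E_w\beta+4(w\Sigma)^2.\end{aligned}\tag{4.3}$$

We claim that both $p\Sigma$ and $w\Sigma$ have the form $E_wh(\kappa_1,\kappa_2)$, with $h$ independent of $w$ and $|h|\le C$.

Given $\kappa_1+\kappa_2=s$, the difference $z=\kappa_1-\kappa_2$ has density proportional to $(s^2-z^2)^{a-1}$ on a symmetric subinterval of $(-s,s)$. Its second moment is at most $s^2/(2a+1)$. This proves the claim for $p\Sigma$.

Dividing (2.9) by $\Psi$ and differentiating, we find

$$w\operatorname{Var}_w\kappa=E_w\kappa-\Psi^{-2}\int_\ell^{2\ell}\ell^a(2\ell-s)(s-\ell)^{a-1}e^{-ws}ds.$$

On $(\ell,2\ell)$ the density of $\kappa_1+\kappa_2$ is at least $\Psi^{-2}(2\ell-s)[\ell(s-\ell)]^{a-1}e^{-ws}$. This proves the claim for $w\Sigma$.

Since four independent variables are available, the products in (4.3) are also expectations of bounded functions. Conditioning on the sufficient statistic $\beta$, we obtain

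$$\operatorname{tr}V=E_w[p\beta+h_1(\beta)],\qquad \operatorname{tr}V^2=E_w[p\beta^2+h_2(\beta)],\qquad |h_1|,|h_2|\le C.$$

Let $v(\theta)$ and $\lambda(\theta)$ be the conditional expectations, given $\theta$, of the two expressions in brackets. They satisfy (3.4) and the asserted bound on $\lambda$.

At time $1+u$ the posterior of $\theta$ given $\beta$ is $N_p(\beta_ux,\beta_uI)$. With expectations taken under the normalized weights (4.2), we therefore have

$$q=pu^2E\frac{\beta^3}{1+u\beta}+J(w,u),\qquad J=2w\operatorname{Var}\beta_u+E[uh_2-h_1].$$

The first term is at least $p(1-\gamma)^3u^2/(1+|u|)$, and $J\ge-C(1+|u|)$. It remains to show that $|J|\le Cu^2$ for $|u|\le u_0$, with $u_0$ absolute. By (3.5), $J=\partial_uJ=0$ at $u=0$ for $w\ge0$. By analyticity the same holds for all real $w$.

*Concentration of the posterior.* For real $w$, let $\kappa_0$ minimize $U(\kappa)=w\kappa-(a-1)\log\kappa$ on $(0,\ell]$. Then

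$$U(\kappa)-U(\kappa_0)\ge c(p+|w|)(\kappa-\kappa_0)^2.$$

Indeed $U''\ge cp$, which suffices for $0\le w\le(a-1)/\ell$. For $w<0$ we have in addition $|U'|\ge|w|$, and for $w>(a-1)/\ell$ we have $U'=w(\kappa-\kappa_0)/\kappa$.

Convexity gives

$$\tfrac12[U(\kappa)-U(\kappa_0)]\ge U\big(\tfrac12(\kappa+\kappa_0)\big)-U(\kappa_0),$$

so that $E_we^{[U(\kappa)-U(\kappa_0)]/2}\le2$. With $\beta_0=1-4\kappa_0$, it follows that

$$E_we^{cQ}\le16,\qquad Q=(p+|w|)(\beta-\beta_0)^2.\tag{4.4}$$

*The bound on $J$.* Fix a real $w_0$, let $\beta_0$ and $Q$ correspond to it, and consider the curve

$$w(u)=w_0(1+u\beta_0)^2+\tfrac p2u(1+u\beta_0).$$

For fixed real $|u|\le\frac12$, the right side is continuous in $w_0$ and tends to $\pm\infty$ with it. So every point $(w,u)$ of interest lies on such a curve.

Along the curve, the logarithm of the weight in (4.2) has derivative $w_0$ with respect to $\beta$ at $\beta_0$. Its second derivative is at most $C|u|(p+|w_0|)$ in modulus, even for complex $|u|\le\frac12$. The weight is therefore proportional to $e^{w_0\beta+\Gamma}$, with $|\Gamma|\le C|u|Q$. By (4.4) there is an absolute $u_0>0$ such that

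$$|E_{w_0}e^\Gamma-1|\le\tfrac12,\qquad E_{w_0}[(1+Q)|e^\Gamma|]\le C\qquad(|u|\le u_0).$$

Also $|w(u)|\,|\beta_u-\beta_0/(1+u\beta_0)|^2\le CQ$. Hence $J(w(u),u)$ is holomorphic and bounded by $C$ on this disc. It has a double zero at the origin, so its modulus is at most $C|u|^2$. The lemma is proved.

**PROOF OF THEOREM 3(b) AND (c).** For any bounded range of $p$, corollary 1 suffices, since a minimax estimate has $\rho\le p$. Let $p$ be large, and take $8a=p-2$ in lemma 4.

For $0\le w\le(a-1)/\ell$ we have $\kappa_0=\ell$, and (4.4) gives $\psi=8wE_w\kappa\ge\gamma|x|^2-C\sqrt p$. Using the monotonicity of $\psi$ for larger $w$, we get

$$0\le p-2-\psi\le(p-2-\gamma|x|^2)^++C\sqrt p.$$

By (2.8), the excess risk is at most $E_\theta[(p-2-\psi)^2/|S_1|^2]$. The resulting bound on the integrand decreases with $|S_1|$, so its expectation is greatest at $\theta=0$. There

$$E_0\frac{(p-2-\gamma|S_1|^2)^2}{|S_1|^2}=(p-2)(1-\gamma)^2+2\gamma^2.$$

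Hence

$$\rho(\delta)\le2p(1-\gamma)^2+C.\tag{4.5}$$

Choose $\gamma$ so that $p(1-\gamma)^3=C_0+1$. Lemmas 3 and 4 and (4.5) then give (b).

For (c), fix an integer $j\ge\max(18,16C_0+8)$ and take the product of two priors from lemma 4. On the first $p-j$ coordinates use $8a=p-j-2$ and $\gamma=1-p^{-1/2}$. On the last $j$ use $8a=2(j-2)$ and $\gamma=\frac12$. The first prior is recurrent and the second is finite, so products of cutoff functions show that the product is recurrent.

The functions $\lambda$, $v$ and $q$ add over the two blocks. By the choice of $j$, the sums satisfy $\lambda\ge0$ and (3.1). The estimate is thus $n$-admissible for every $n$, and it is minimax because both blocks are.

By (4.5), its risk exceeds the James-Stein risk for the first block by at most $C+j$. Finally,

$$R(\theta,\delta_{JS})=2+E\frac{2K(p-2)}{p-2+2K},$$

where $K$ is Poisson with mean $|\theta|^2/2$. This is nondecreasing in both $p$ and $|\theta|$, so the James-Stein risk for the first block is at most that for the whole vector. This proves (c).
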